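# A MULTILEVEL SQP ALGORITHM AND THE EVALUATION COMPLEXITY OF DISCRETIZED AND CONTINUOUS MINIMAX PROBLEMS WITH MIXED SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Working-set SQP methods for minimizing $\max_{\omega\in\Omega}\phi(x,\omega)$ need few gradients, but they compute every objective value at every trial point. This expense can be avoided when $\phi$ can be evaluated on $\mathbb R^n\times[0,1]^p$ and is uniformly Hölder smooth in $\omega$, of order $s$ for its values and of order $r\in(0,s]$ for its curvature in $x$. We give a multilevel SQP algorithm for any compact $\Omega\subseteq[0,1]^p$. If the objective is bounded below and the Hessian approximations are bounded and uniformly positive definite, every accumulation point is a KKT point. If $r>2p$, an $\epsilon$-KKT point is reached after $O(\epsilon^{-2})$ evaluations of individual objectives and their gradients in total, independently of $\Omega$ and $n$. If $r<2p$, the count is $O(\epsilon^{-2}\nu^{p-r/2})$, where $\nu=\min\{|\Omega|^{1/p},\epsilon^{-2/s}\}$. In high dimension these counts are optimal, even among randomized algorithms, on the cube and on uniform meshes with at least $C\log(1/\epsilon)$ points per axis. For $r=2p$ a logarithmic gap remains. Only evaluations are counted, not arithmetic operations.

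**Key words.** continuous minimax, semi-infinite programming, sequential quadratic programming, multilevel methods, global convergence, evaluation complexity.

**AMS subject classifications.** 65K05, 90C34, 90C47, 90C55, 90C60

## 1. Introduction.

A design that must perform well over a range of frequencies, times or operating conditions leads to the problem

$$(P)\qquad \text{minimize}\quad \Phi(x):=\max_{\omega\in\Omega}\phi(x,\omega),\qquad x\in\mathbb R^n .$$

Here $\Omega$ is a nonempty compact subset of $Q=[0,1]^p$. The main examples are $Q$ itself and the mesh $\Omega^q=\{0,1/q,\dots,1\}^p$ with $q$ large. We call the computation of $\phi(x,\omega)$ and $\nabla_x\phi(x,\omega)$ at one pair $(x,\omega)\in\mathbb R^n\times Q$ an *evaluation*. When each evaluation requires a simulation, their number is the natural measure of cost.

Zhou and Tits [21], building on Han [9], Kiwiel [12] and Panier and Tits [17], gave a sequential quadratic programming (SQP) algorithm for finite $\Omega$ that differentiates only a small working set of objectives. Their main theorem [21, Theorem 3.9] states that every accumulation point is a KKT point. It does not bound the work. The line search computes $\Phi$ exactly, so each trial point requires a sweep through $\Omega$. In their tests, refining the mesh fivefold typically multiplies the number of function values by about five.

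Bounds on the work have since been obtained for several stationarity measures. Methods that linearize all objectives need $O(\epsilon^{-2})$ sweeps to reach accuracy $\epsilon$ [5], [8]. Subgradient and bundle methods need $O(\epsilon^{-4})$ maximizations over $\Omega$ [6], [14], which is optimal for general weakly convex functions [13]. The exponent improves to 2 at the price of a factor that grows with the dimension [7] (up to logarithms) or with the number of smooth pieces [20]. Polak and He [18] and Royset and Pee [19] balance discretization error against optimization error, but still work with the whole current mesh at each iteration. Ostrovskii, Barazandeh and Razaviyayn [16] exploit mixed smoothness similar to ours, on index sets whose diameter shrinks with $\epsilon$.

Suppose that $\phi(x,\cdot)$ has Hölder smoothness $s$, and let

$$\nu=\min\{|\Omega|^{1/p},\ \epsilon^{-2/s}\}. \tag{1.1}$$

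Applying the methods of [5], [8] to $(P)$, or to an interpolant of accuracy $\epsilon^2$, takes $O(\epsilon^{-2}\nu^p)$ evaluations. This is the best total count that we can extract from the earlier work.

In this paper we assume in addition that the curvature of $\phi$ in $x$ has smoothness $r\in(0,s]$ in $\omega$, with both smoothness bounds uniform in $x$. We also assume that $\Phi$ is bounded below and, as in [21], that the Hessian approximations are bounded and uniformly positive definite. For a new SQP algorithm we prove the conclusion of [21, Theorem 3.9] for every compact $\Omega$, together with the total count

$$O\big(\epsilon^{-2}K(\nu)\big),\qquad K(\nu)=\begin{cases}1,& r>2p,\\ (1+\log\nu)^{3/2},& r=2p,\\ \nu^{\,p-r/2},& r<2p.\end{cases} \tag{1.2}$$

For $r\ne2p$ we prove a matching lower bound, in high dimension, for $Q$ and for meshes with $q\ge C\log(1/\epsilon)$. Thus for $r>2p$ a continuum of objectives costs no more, in order, than one smooth objective, and the threshold $2p$ cannot be lowered.

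For example, let $p=1$ and let the derivatives of $\phi$ of orders $2,\dots,k$ be bounded, so that $r=k-2$ and $s=k$. For $k=3$ the count drops from $\epsilon^{-8/3}$ to $\epsilon^{-7/3}$. For $k=5$ it drops from $\epsilon^{-12/5}$ to $\epsilon^{-2}$.

The algorithm splits $\phi(x,\cdot)$ into corrections on successively finer grids, as in sparse grid and multilevel methods [2], [10]. A fine correction is expensive but nearly affine in $x$, so its linearization can be kept for many iterations. Reusing fine-level information for this reason is the idea of Ishikawa's delayed multilevel Monte Carlo method for smooth expectations [11], the closest precursor of our algorithm. For a maximum, the old information must also predict objective *values* to accuracy $\epsilon^2$. This requirement produces the exponent $r/2$ in (1.2).

Section 2 states the algorithm. Section 3 proves convergence and (1.2), and states the lower bound. Implementation is discussed in §4, and §5 concludes. The lower bound is proved in the appendix, §6.

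## 2. Preliminaries and Algorithm Statement.

For $t>0$ and $g:Q\to\mathbb R$ of class $C^{j}$, $j=\lceil t\rceil-1$, define

$$|g|_t=\max_{|a|=j}\ \sup_{\omega\ne\omega'}\frac{|\partial^ag(\omega)-\partial^ag(\omega')|}{\|\omega-\omega'\|^{t-j}},\qquad \|g\|_t=\max_Q|g|+|g|_t .$$

Fix $0<r\le s$. The following assumptions are in force throughout.

**Assumption 1.** The maps $\phi$ and $\nabla_x\phi$ are continuous on $\mathbb R^n\times Q$. For all $x,x'$ and all unit vectors $e$,
$$\|\langle\nabla_x\phi(x,\cdot)-\nabla_x\phi(x',\cdot),e\rangle\|_r\le L\|x-x'\|.$$

**Assumption 2.** For all $x$, $|\phi(x,\cdot)|_s\le S$.

**Assumption 3.** $\Phi(x_0)-\inf\Phi\le\Delta$.

Stationarity is measured by the value of the direction-finding problem that uses all objectives. Let

$$\Phi'(x,d)=\max_{\omega\in\Omega}\{\phi(x,\omega)+\langle\nabla_x\phi(x,\omega),d\rangle\}-\Phi(x),\qquad \theta(x)=-\min_d\{\Phi'(x,d)+\tfrac12\|d\|^2\}. \tag{2.1}$$

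By duality,

$$\theta(x)=\min_\mu\Big\{\tfrac12\Big\|\sum_\omega\mu_\omega\nabla_x\phi(x,\omega)\Big\|^2+\sum_\omega\mu_\omega\big(\Phi(x)-\phi(x,\omega)\big)\Big\},$$

where $\mu$ ranges over the finitely supported probability vectors on $\Omega$. Hence $\theta\ge0$, with equality exactly at the KKT points of $(P)$. We call $x$ an *$\epsilon$-KKT point* if $\theta(x)\le\epsilon^2$.

We next build the model. For $l\ge0$, divide $Q$ into $2^{lp}$ equal cubes. Let $I_lg$ be the continuous function obtained by tensor-product Lagrange interpolation of $g$, of degree $\lceil s\rceil$, at equally spaced nodes of each cube, vertices included.

If $\Omega$ is finite, let $\bar l$ be the least $l$ with $2^{lp}\ge|\Omega|$, and redefine $I_{\bar l}\,g=g$ on $\Omega$. Otherwise let $\bar l=\infty$. Put $D_0=I_0$ and $D_l=I_l-I_{l-1}$ for $1\le l\le\bar l$.

Interpolation reproduces Taylor polynomials, and its Lebesgue constant does not depend on $l$. Hence, for some $c_0=c_0(p,r,s)$, the function $D_lg$ uses at most $c_02^{lp}$ values of $g$, and

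$$\max_\Omega|g-I_lg|\le c_02^{-ls}|g|_s,\qquad \max_\Omega|D_lg|\le c_02^{-lr}\|g\|_r. \tag{2.2}$$

Given an accuracy $\delta\in(0,1]$, define

$$J=\min\Big\{\bar l,\Big\lceil\frac{\log_2(1/\delta)}s\Big\rceil\Big\},\qquad Z=\sum_{l=0}^J2^{l(2p-r)/3},\qquad R_l=2^{l(p+r)/3}\sqrt{\delta/Z}. \tag{2.3}$$

These radii satisfy

$$\sum_{l=0}^J2^{-lr}R_l^2=\delta,\qquad \sum_{l=0}^J\frac{2^{lp}}{R_l}=\frac{Z^{3/2}}{\sqrt\delta}. \tag{2.4}$$

The first identity will control the error, and the second the cost.

Each level $l$ is linearized at its own *anchor* $y_l\in\mathbb R^n$. For $Y=(y_0,\dots,y_J)$, set

$$\psi_Y(x,\omega)=\sum_{l=0}^JD_l\big[\phi(y_l,\cdot)+\langle\nabla_x\phi(y_l,\cdot),x-y_l\rangle\big](\omega),\qquad \Psi_Y(x)=\max_{\omega\in\Omega}\psi_Y(x,\omega).$$

Placing anchor $l$ costs at most $c_02^{lp}$ evaluations. Once the anchors are placed, $\psi_Y$ is known everywhere. It is affine in $x$, so $\Psi_Y$ is convex. For finite $W\subseteq\Omega$, the quadratic program used below is

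$$QP(x,H,W)\qquad \min_d\ \ \tfrac12\langle d,Hd\rangle+\max_{\omega\in W}\psi_Y(x+d,\omega)-\Psi_Y(x).$$

By Carathéodory's theorem it has a multiplier vector with at most $n+1$ positive entries. We write $W^b$ for the support of such a vector.

The algorithm maintains a tolerance $\eta$, a least step length $\xi$, and an estimate $f_k$ of $\Phi(x_k)$. It uses $r$ and $s$, but not $L$, $S$, $\Delta$ or $\epsilon$.

**Algorithm 2.1.**

*Parameters.* $\alpha\in(0,\frac12)$, $\beta\in(0,1)$.

*Data.* $x_0\in\mathbb R^n$ and a symmetric positive definite matrix $H_0$.

*Step 0. Initialization.* Set $k=0$ and $\eta=\xi=1$.

*Step 1. Restart.* Set $\delta=\xi\eta$ and define $J$ and $R_l$ by (2.3). Place all anchors at $x_k$ and set $f_k=\Psi_Y(x_k)$.

*Step 2. Search direction.* Choose $W\subseteq\Omega$ with $1\le|W|\le n+2$.

(i) Let $d_k$ solve $QP(x_k,H_k,W)$, and let $-V_k$ be the optimal value.

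(ii) If $V_k\le\eta$, halve $\eta$ and go to Step 5.

(iii) If some $\bar\omega\in\Omega$ satisfies $\psi_Y(x_k+d_k,\bar\omega)>\Psi_Y(x_k)-V_k/2$, replace $W$ by $W^b\cup\{\bar\omega\}$ and return to (i).

*Step 3. Line search.* Let $Y(t)$ be a copy of $Y$ in which the anchors with $R_l<t\|d_k\|$ are placed at $x_k+td_k$. Let $t_k$ be the first $t\in\{1,\beta,\beta^2,\dots\}\cap[\xi,1]$ such that

$$\Psi_{Y(t)}(x_k+td_k)\le f_k-\alpha tV_k. \tag{2.5}$$

If there is none, halve $\xi$ and go to Step 5.

*Step 4. Successful iteration.* Set $x_{k+1}=x_k+t_kd_k$ and $f_{k+1}=\Psi_{Y(t_k)}(x_{k+1})$. In $Y$, move to $x_{k+1}$ each anchor with $\|x_{k+1}-y_l\|>R_l$. Choose $H_{k+1}$, increase $k$ by one, and go to Step 2.

*Step 5. Null iteration.* Set $x_{k+1}=x_k$. Choose $H_{k+1}$, increase $k$ by one, and go to Step 1. □

Step 2(iii) keeps the binding indices and adds an offending one, as in [17], [21]. Here that rule is applied to the model, so it costs no evaluations.

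## 3. Convergence Analysis.

We use the same hypothesis on the matrices as [21]. Unlike [21], we never require consecutive matrices to coincide.

**Assumption 4.** The matrices $H_k$ are symmetric, and $\sigma_1\|d\|^2\le\langle d,H_kd\rangle\le\sigma_2\|d\|^2$ for all $d$ and $k$, where $\sigma_1>0$.

In §§3.1–3.2, constants depend only on $p,r,s,L,S,\sigma_1,\sigma_2,\alpha,\beta$. In particular, they do not depend on $n$ or $\Omega$. We write $\eta_k,\xi_k,\delta_k$ for the values on entering Step 2 at iteration $k$, and $d_k,V_k$ for the values on leaving it. The set of successful iterations is denoted by $\mathcal S$.

### 3.1. Global convergence.

We begin with the error of the model.

**LEMMA 3.1.** *There is a constant $C_1$ such that, if $\|x-y_l\|\le2R_l$ for all $l$, then*

$$|\phi(x+d,\omega)-\psi_Y(x+d,\omega)|\le C_1(\delta+\|d\|^2)\qquad\forall d\in\mathbb R^n,\ \omega\in\Omega .$$

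*Proof.* Put $e_l=x+d-y_l$. Since $\sum_lD_l=I_J$, the difference to be estimated is

$$(\mathrm{Id}-I_J)\phi(x+d,\cdot)+\sum_{l=0}^J\int_0^1D_l\big[\langle\nabla_x\phi(y_l+te_l,\cdot)-\nabla_x\phi(y_l,\cdot),e_l\rangle\big]\,dt .$$

The first term vanishes on $\Omega$ if $J=\bar l$. Otherwise it is bounded by $c_0S\delta$. By (2.2) and Assumption 1, the $l$th summand is bounded by

$$\tfrac12c_0L2^{-lr}\|e_l\|^2\le c_0L2^{-lr}(4R_l^2+\|d\|^2).$$

Sum over $l$, using (2.4) and $r>0$. □

On entering Step 2 we always have $\|x_k-y_l\|\le R_l$. Consequently, anchor $l$ of $Y(t)$ lies within $2R_l$ of $x_k+td_k$. Lemma 3.1 therefore gives

$$|f_k-\Phi(x_k)|\le C_1\delta_k,\qquad |\Psi_{Y(t)}(x_k+td_k)-\Phi(x_k+td_k)|\le C_1\delta_k. \tag{3.1}$$

**LEMMA 3.2.** *Step 2 ends after finitely many passes. Moreover, for a constant $C_2\ge1$,*

$$\|d_k\|^2\le2V_k/\sigma_1,\qquad \theta(x_k)\le C_2(V_k+\delta_k).$$

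*Proof.* Write $\psi_Y(x_k+d,\omega)-\Psi_Y(x_k)=\langle g_\omega,d\rangle-\gamma_\omega$. Here $\gamma_\omega\ge0$, and $g_\omega$ is bounded on $\Omega$. By duality, $V_k$ is the minimum of

$$G(\mu)=\tfrac12\Big\|H_k^{-1/2}\sum\mu_\omega g_\omega\Big\|^2+\sum\mu_\omega\gamma_\omega$$

over probability vectors supported in $W$. The minimizers are the multiplier vectors, and $d_k=-H_k^{-1}\sum\mu_\omega g_\omega$. Hence $V_k\ge\frac12\langle d_k,H_kd_k\rangle$, which gives the first inequality.

Suppose that $\bar\omega$ is added in (iii). Move the multiplier vector $\mu$ supported on $W^b$ along the segment toward the unit mass at $\bar\omega$. The initial derivative of $G$ is

$$\gamma_{\bar\omega}-\langle g_{\bar\omega},d_k\rangle-\langle d_k,H_kd_k\rangle-\sum\mu_\omega\gamma_\omega\le\tfrac12V_k-V_k<-\tfrac12\eta_k .$$

The second derivative is at most $4\max_\omega\|g_\omega\|^2/\sigma_1$, and the whole segment is supported in the new working set. Each pass therefore lowers the nonnegative number $V_k$ by at least a fixed amount. Thus the loop is finite.

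Finally, let $\rho=1+\sigma_2+2C_1+L$. Taylor's theorem and Lemma 3.1 give, for every $d$,

$$\Phi'(x_k,d)+\tfrac\rho2\|d\|^2\ge\Psi_Y(x_k+d)-\Psi_Y(x_k)+\tfrac12\langle d,H_kd\rangle-2C_1\delta_k\ge-V_k-2C_1\delta_k .$$

The function $\Phi'(x_k,\cdot)$ is convex and vanishes at $0$, so $\Phi'(x_k,d)\ge\rho\,\Phi'(x_k,d/\rho)$. Applying the last display at $d/\rho$ yields $\theta(x_k)\le\rho(V_k+2C_1\delta_k)$. □

The next lemma shows that inexact values can defeat the line search only a bounded number of times.

**LEMMA 3.3.** *There is a constant $\xi_*>0$ such that $\xi_k\ge\xi_*$ for all $k$.*

*Proof.* When Step 3 is reached, $\delta_k\le\xi_kV_k$ and $\Psi_Y(x_k+d_k)\le\Psi_Y(x_k)-V_k/2$. By Lemma 3.1, (3.1), Lemma 3.2 and convexity of $\Psi_Y$, for $t\in(0,1]$,

$$\begin{aligned}\Psi_{Y(t)}(x_k+td_k)&\le\Psi_Y(x_k+td_k)+2C_1\delta_k+C_1t^2\|d_k\|^2\\&\le f_k-tV_k\Big(\frac12-\frac{4C_1\xi_k}t-\frac{2C_1t}{\sigma_1}\Big).\end{aligned}$$

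Fix a power $\bar t\le1$ of $\beta$ with $2C_1\bar t/\sigma_1\le(1-2\alpha)/4$. Then fix $\bar\xi\in(0,\bar t\,]$ with $4C_1\bar\xi/\bar t\le(1-2\alpha)/4$. If $\xi_k\le\bar\xi$, the step $\bar t$ is eligible and satisfies (2.5), so $\xi$ is not halved. Take $\xi_*=\bar\xi/2$. □

**LEMMA 3.4.** *There is a constant $C_3$ such that $\sum_{k\in\mathcal S}V_k\le C_3(1+\Delta)$.*

*Proof.* A successful iteration lowers $f_k$ by at least $\alpha\xi_*V_k$. By (3.1), a null iteration raises it by at most $C_1(\delta_k+\delta_{k+1})$. Each null iteration halves $\delta$, so these increases total at most $3C_1$. Also, $f_0\le\Phi(x_0)+C_1$ and $f_k\ge\inf\Phi-C_1$. Hence $\alpha\xi_*\sum_{k\in\mathcal S}V_k\le\Delta+5C_1$. □

**THEOREM 3.5.** *Let Assumptions 1–4 hold, and let $\Omega\subseteq Q$ be nonempty and compact. Then $\theta(x_k)\to0$, and every accumulation point of $\{x_k\}$ is a KKT point for $(P)$.*

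*Proof.* By Lemma 3.3, only finitely many line searches fail. Since $V_k>\eta_k$ on $\mathcal S$, Lemma 3.4 allows only finitely many successful iterations for each value of $\eta$. Thus $\eta_k\to0$ and $\delta_k\to0$.

It follows that $V_k\to0$ along the iterations that end in Step 2(ii). By Lemma 3.4 the same holds along $\mathcal S$. Lemma 3.2 now gives $\theta(x_k)\to0$. By (2.1), $\theta$ is a supremum of continuous functions, hence lower semicontinuous. It therefore vanishes at every accumulation point. □

### 3.2. Number of evaluations.

The cost of a step can be charged to the decrease that it achieves.

**THEOREM 3.6.** *Let Assumptions 1–4 hold, let $\Omega\subseteq Q$ be nonempty and compact, and let $0<\epsilon\le\frac12$. Algorithm 2.1 reaches an $\epsilon$-KKT point within $C(1+\Delta)\epsilon^{-2}$ iterations and*

$$C(1+\Delta)\,\epsilon^{-2}K(\nu)$$

*evaluations. Here $\nu$ and $K$ are given by (1.1) and (1.2), and $C$ is independent of $n$, $\Omega$, $\Delta$ and $\epsilon$.*

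*Proof.* Let $k^*$ be the first iteration that ends in Step 2(ii) with $\eta_{k^*}\le\epsilon^2/(2C_2)$. By Lemma 3.2, $\theta(x_{k^*})\le\epsilon^2$. For $k\le k^*$ we have

$$\eta_k\ge\frac{\epsilon^2}{4C_2},\qquad\delta_k\ge\xi_*\eta_k. \tag{3.2}$$

Up to $k^*$ there are thus at most $C\log(1/\epsilon)$ null iterations. By Lemma 3.4 there are at most $C(1+\Delta)\epsilon^{-2}$ successful ones. By (2.3) and (3.2), we have $2^J\le C\nu$ and hence $Z^{3/2}\le CK(\nu)$ throughout.

A restart or a single trial point costs at most $C\nu^p$ evaluations. By Lemma 3.3, each line search has a bounded number of trial points. Restarts and failed searches therefore cost at most $C\nu^p\log(1/\epsilon)$ in all. This is within the asserted bound, because

$$\nu^p\le K(\nu)\nu^{r/2}\le K(\nu)\epsilon^{-r/s}\le K(\nu)\epsilon^{-1}.$$

Now let $k\in\mathcal S$. A trial step $t$ uses level $l$ only if $t\|d_k\|/R_l>1$. Its cost is thus at most $c_0t\|d_k\|\sum_l2^{lp}/R_l$, and the trial values of $t$ sum to at most $1/(1-\beta)$.

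Step 4 moves anchor $l$ only after the iterates have traveled a distance greater than $R_l$ since its last placement. Charging $c_0\|d_k\|2^{lp}/R_l$ to each successful iteration pays for all these moves.

By (2.4), Lemma 3.2, (3.2) and $V_k>\eta_k$, the total charge to iteration $k$ is at most

$$C\|d_k\|\frac{Z^{3/2}}{\sqrt{\delta_k}}\le CK(\nu)\sqrt{\frac{V_k}{\eta_k}}\le CK(\nu)\frac{V_k}{\eta_k}\le CK(\nu)\frac{V_k}{\epsilon^2}.$$

Summing and applying Lemma 3.4 completes the proof. □

### 3.3. Optimality.

We now consider arbitrary algorithms that learn about $\phi$ through evaluations anywhere in $\mathbb R^n\times Q$. They may be randomized and may know all the constants. The point returned is counted as a last evaluation point.

**THEOREM 3.7.** *Fix $p$, $0<r\le s$ and $L,S,\Delta>0$. There are $c,C,\epsilon_0>0$ with the following property. Let $\epsilon\le\epsilon_0$, and let $\Omega=Q$, or $\Omega=\Omega^q$ with $q\ge C\log(1/\epsilon)$. For every algorithm there are a dimension $n$ and a function $\phi$ satisfying Assumptions 1–3 with $x_0=0$ such that, with probability at least $\frac12$, none of the first*

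$$c\,\epsilon^{-2}\nu^{\max\{p-r/2,\,0\}}$$

*evaluations is made at an $\epsilon$-KKT point.*

*Proof.* Carmon, Duchi, Hinder and Sidford [3, Theorem 2] show the following, with an absolute constant $c'>0$. For every randomized algorithm there is, in sufficiently high dimension, a function $f$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$ such that, with probability at least $\frac12$, $\|\nabla f\|>\epsilon$ at the first $c'L\Delta\epsilon^{-2}$ query points.

Taking $\phi(x,\omega)=f(x)$ gives $\theta=\frac12\|\nabla f\|^2$, which settles the case $r\ge2p$. The case $r<2p$ is proved in §6. □

## 4. Implementation issues.

The maximization over $\Omega$ is now performed on a stored model, which is piecewise polynomial in $\omega$ as long as $J<\bar l$. Each quadratic program has at most $n+2$ constraints, but one iteration may solve many of them. Theorem 3.6 does not bound this arithmetic, so the method is intended for expensive $\phi$. No numerical tests are reported here.

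For finite $\Omega$ one may fix $J=\bar l$ from the start. Assumption 2 is then not used in Lemma 3.1, nor anywhere else. Theorem 3.5 remains valid, and the proof of Theorem 3.6 gives the count

$$C(1+\Delta)\epsilon^{-2}K(|\Omega|^{1/p})+C|\Omega|\log(1/\epsilon).$$

Any finite family of objectives with Lipschitz gradients extends to $Q$ by smooth bump functions so as to satisfy Assumption 1, with $L$ depending on $\Omega$. For this variant, smoothness in $\omega$ therefore matters only for the count, and not for convergence.

At a restart, $x_k$ may also be replaced by any point $x'$ with $\Phi(x')\le\Phi(x_k)$ found with $O(2^{Jp})$ evaluations, because Lemma 3.4 uses only an upper bound on the change in $f_k$. Once $J=\bar l$, this permits a safeguarded exact SQP step at each restart.

## 5. Conclusion.

Under uniform mixed smoothness, a globally convergent SQP method for $(P)$ need not sweep the index set at each iteration. For $r\ne2p$, Theorems 3.6 and 3.7 determine the dimension-free evaluation complexity, in terms of both accuracy and mesh size, for the cube and for meshes with $q\ge C\log(1/\epsilon)$. For $r=2p$ the two bounds differ by the factor $(1+\log\nu)^{3/2}$. We have not proved a counterpart of the local two-step superlinear rate of [21], and the lower bound leaves open what is possible for small $n$.

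## 6. Appendix: Proof of Theorem 3.7.

We use a chain of randomly rotated directions as in [3], localized at its first unfinished link as in [1]. Hiding information in narrow bumps is classical [15], and hiding the links of a chain among many objectives appears in [4] for convex problems.

The difficulty here is that Assumption 1 forces a narrow bump to vary too slowly in $x$ to supply a gradient of size $\epsilon$. We use its height instead. The bumps move a kink of $\Phi$ to a secret location, and the next direction of the chain is visible only near that location.

### 6.1. Construction.

Until §6.4, constants depend only on $p,r,s$, and $\tau>0$ is sufficiently small. Let

$$m=\lceil11(3+2p/s)\log(1/\tau)\rceil,\qquad \tau^{2/s}\le h\le\frac1{4m}. \tag{6.1}$$

Assume that $\Omega$ meets every closed axis-parallel cube of side $h/2$ in $Q$. Put

$$R=\tau h^{-r/2},\qquad T=\lfloor1/(\tau R)\rfloor,\qquad\lambda=13\tau\sqrt m,\qquad b=4\tau/\sqrt m .$$

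Then $R\le1$. As $\tau\to0$, both $\tau/R$ and $\lambda m^s$ tend to zero, uniformly in $h$. The variable is $x=(u,w)\in\mathbb R^N\times\mathbb R^m$, with $N$ chosen in §6.3.

*Functions of the index.* Cut $Q$ along the first axis into $2m$ equal slabs, labeled $(i,\varsigma)$ with $1\le i\le m$ and $\varsigma=\pm1$. Choose a smooth $c:Q\to[0,1]$ that equals one on the middle half of each slab, vanishes near the cuts, and has $k$th derivatives $O(m^k)$. On slab $(i,\varsigma)$ define $\Lambda(w,\omega)=\varsigma\, c(\omega)w_i$.

In the middle half of each slab place $M=\lfloor1/(4mh)\rfloor\lfloor1/h\rfloor^{p-1}$ cubes of side $h$ with disjoint interiors. We call them *sites*. Each site carries a scaled copy of a fixed smooth bump with values in $[0,1]$. The bump is supported in the interior of the site and equals one on the concentric cube of side $h/2$.

For each $j\le T$ and $i\le m$, select independently and uniformly one of the $2M$ sites in the slabs $(i,\pm1)$. Let $\varsigma^j_i$ be the sign of its slab. Let $B_j$ be the sum of the $m$ bumps selected for $j$, and put $w^j=-b\varsigma^j$, so that $\|w^j\|=4\tau$.

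On the part of $\Omega$ in the slabs $(i,\pm1)$, the maximum of $\Lambda(w,\cdot)+2bB_j$ is

$$\max\{\varsigma^j_iw_i+2b,\ -\varsigma^j_iw_i\}=b+|w_i-w^j_i|.$$

Hence

$$\max_{\omega\in\Omega}\{\Lambda(w,\omega)+2bB_j(\omega)\}=b+\|w-w^j\|_\infty. \tag{6.2}$$

*The chain.* Fix a smooth nonincreasing function $\kappa$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$, with $|\kappa'|\le2$. Define

$$\Theta(t)=1-\kappa(2t),\qquad\Gamma(t)=3(1+\tanh t),\qquad P(t)=\int_t^\infty\Theta(-t')\,dt',\qquad\zeta(t)=t\,\Theta(|t|/\tau).$$

Then $\Gamma'\ge1$ on $[-1,1]$. The function $P$ is nonincreasing, vanishes on $[-\frac12,\infty)$, and has slope $-1$ on $(-\infty,-1]$. Also, $\zeta(t)=0$ for $|t|\le\tau/2$ and $\zeta(t)=t$ for $|t|\ge\tau$.

Let $U_1,\dots,U_T$ be a uniformly random orthonormal system in $\mathbb R^N$, independent of the sites. Put $z_0=R$ and, for $1\le j\le T$,

$$z_j=\kappa(\tau\|u\|)\langle U_j,u\rangle,\qquad\varrho_j=\Big(\sum_{i\ge j}\zeta(z_i)^2\Big)^{1/2}.$$

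Define

$$\begin{aligned}F&=\tau R\sum_{j=1}^T\big[P(z_j/R)-\Theta(z_{j-1}/R)\,\Gamma(z_j/R)\big],\\ g_j&=\tau R\,\Theta(z_{j-1}/R)\,[\Gamma(z_j/R)-\Gamma(0)]\,\kappa(\varrho_j/\tau)\,[1-\kappa(\|w-w^j\|/\tau)],\\ \chi_j&=\Theta(2z_{j-1}/R)\,\kappa(8\varrho_j/R).\end{aligned}$$

The hard function is

$$\phi(x,\omega)=F+\sum_jg_j+\lambda\kappa(\|w\|)\Lambda(w,\omega)+2\lambda b\sum_j\chi_jB_j(\omega)+\frac{\tau\|u\|^2}{8R}+\frac12\big(\|w\|-\tfrac12\big)_+^2 . \tag{6.3}$$

The term $g_j$ conceals the direction $U_j$ unless $w$ is close to $w^j$.

The functions $\chi_j$ and $g_j$ vanish, with all their derivatives, unless $z_{j-1}>R/4$ and $\varrho_j<R/4$. At most one index satisfies these two inequalities at any point, because $z_{j'-1}>R/4$ with $j'>j$ forces $\varrho_j>R/4$.

### 6.2. Smoothness and absence of approximate KKT points.

**LEMMA 6.1.** *The function (6.3) satisfies Assumptions 1–3 with $x_0=0$ and $L=S=\Delta=C_*$, for a constant $C_*$. The $x$-gradient of the sum of its first four terms tends to zero uniformly as $\tau\to0$.*

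*Proof.* We first differentiate with respect to $(z,w)$. The gradient of $F$ has norm at most $C\tau\sqrt T\le C\sqrt{\tau/R}$. Its Hessian is tridiagonal with entries $O(\tau/R)$.

Next, $\|\nabla\varrho_j^2\|\le C\varrho_j$ and $\|\nabla^2\varrho_j^2\|\le C$. For $k=1,2$ and $a>0$, the $k$th derivative of $\kappa(\varrho_j/a)$ is therefore $O(a^{-k})$, and that of $\chi_j$ is $O(R^{-k})$.

On the support of $g_j$ we have $|z_j|\le2\tau$, so $\tau R|\Gamma(z_j/R)-\Gamma(0)|\le6\tau^2$. The product rule gives

$$|g_j|\le6\tau^2,\qquad\|\nabla_wg_j\|\le12\tau,\qquad\|\nabla g_j\|\le C\tau,\qquad\|\nabla^2g_j\|\le C. \tag{6.4}$$

The map $u\mapsto z$ has first derivative $O(1)$ and second derivative $O(\tau)$. Thus, as functions of $x$, $F$ and $\sum_jg_j$ have bounded Hessians and gradients tending to zero, and the bounds on $\chi_j$ persist.

Let $t\in\{r,s\}$. The third term of (6.3), and its first two derivatives along unit directions in $x$, have $\|\cdot\|_t$ norm $O(\lambda m^s)$.

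In the fourth term, $2\lambda b=104\tau^2$ and $\|B_j\|_t\le Ch^{-t}$. This term contributes at most $C\tau^2h^{-s}\le C$ to $S$, and at most $C\tau^2h^{-r}R^{-2}=C$ to $L$. Its gradient is $O(\tau^2/R)$.

The last two terms are nonnegative, are independent of $\omega$, and have 1-Lipschitz gradients. Finally, $F\ge-6\tau RT\ge-6$, so $\phi\ge-C$, while $\Phi(0)\le C$. □

**LEMMA 6.2.** *If $z_T<R$, then $\theta(x)\ge\tau^2/8$.*

*Proof.* By (2.1), if all objectives have slope at most $-a<0$ along a common unit vector, then $\theta(x)\ge a^2/2$.

*Case 1: $\|u\|\ge1/\tau$ or $\|w\|\ge1$.* The sum of the last two terms of (6.3) has gradient norm at least $1/4$. By Lemma 6.1, all objectives have slope at most $-1/8$ in the direction opposite to that gradient. Hence $\theta(x)\ge1/128$.

In the remaining cases $\|u\|<1/\tau$ and $\|w\|<1$, so $\kappa(\tau\|u\|)=\kappa(\|w\|)=1$ near $x$.

*Case 2: for some $j$, we have $z_{j-1}\ge R/2$, $\varrho_j\le2\tau$ and $\|w-w^j\|\ge\tau$.* Then $\chi_j=1$, and the terms $\chi_i,g_i$ with $i\ne j$ vanish with their derivatives. Take

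$$d=\Big(0,\ \tau\frac{w^j-w}{\|w^j-w\|}\Big).$$

The last term of (6.3) is convex and is minimal at $w^j$, so its derivative along $d$ is nonpositive. The terms that depend on $\omega$ are locally affine in $w$. By (6.2) and (6.4),

$$\Phi'(x,d)\le12\tau^2-\lambda\tau\frac{\|w-w^j\|_\infty}{\|w-w^j\|}\le12\tau^2-\frac{\lambda\tau}{\sqrt m}=-\tau^2.$$

Since $\|d\|=\tau$, we obtain $\theta(x)\ge\tau^2/2$.

*Case 3: otherwise.* Every $g_j$ vanishes near $x$. Let $j$ be the first index with $z_j<R$, so that $\Theta(z_{j-1}/R)=1$. Since $\Theta'\ge0$ and $\Gamma\ge0$,

$$\partial F/\partial z_j\le\tau\,[P'(z_j/R)-\Gamma'(z_j/R)]\le-\tau .$$

Along $(U_j,0)$, the fourth term of (6.3) has slope at most $C\tau^2/R\le\tau/4$. The fifth has slope $\tau z_j/(4R)\le\tau/4$. The third and sixth do not depend on $u$. Thus every objective has slope at most $-\tau/2$. □

### 6.3. The cost of following the chain.

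Let $\ell=\lfloor mM/32\rfloor$ and $N=T+\lceil64T^2\ell\tau^{-4}\rceil$. By (6.1),

$$C^{-1}\tau^{-2}h^{r/2-p}\le T\ell\le\tau^{-2-2p/s}. \tag{6.5}$$

**LEMMA 6.3.** *For every algorithm, with probability at least $\frac12$, the first $T\ell$ evaluation points all satisfy $z_T<R$.*

*Proof.* Let $\phi^j$ be obtained from (6.3) by replacing $z_j,\dots,z_T$ with zero. This function does not depend on $U_j,\dots,U_T$, nor on the sites selected for indices greater than $j$. It depends on the sites selected for $j$ only through $B_j(\omega)$.

We claim that $\phi=\phi^j$ near $x$, for all $\omega$, whenever

$$|z_i|<\tau/2\quad\forall i\ge j,\qquad\|w-w^j\|>2\tau. \tag{6.6}$$

Indeed, for $i\ge j$ the quantities $\zeta(z_i)$, $P(z_i/R)$, $\Theta(z_i/R)$ and $\Theta(2z_i/R)$ then vanish. The only remaining dependence on these coordinates is through $\Gamma(z_j/R)$. It cancels between $F$ and $g_j$, because the last two factors of $g_j$ equal one.

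Consider a simulated run of $T$ rounds with $\ell$ queries each, in which round $j$ is answered using $\phi^j$. If every query satisfies (6.6) for its round, this run coincides with the true run, and $z_T<R$ at every query. We show that each of the two conditions in (6.6) fails somewhere in the simulated run with probability at most $\frac14$.

*The first condition.* Condition on the algorithm's random choices, all sites, and $U_1,\dots,U_{j-1}$. The queries of round $j$ are then fixed. Each $U_i$ with $i\ge j$ is uniform on the unit sphere of a subspace of dimension at least $N-T$. Since $\kappa(\tau\|u\|)\|u\|\le2/\tau$, we have $\mathbb E\,z_i^2\le4\tau^{-2}/(N-T)$. Markov's inequality and a union bound give total failure probability at most

$$\frac{16T^2\ell}{\tau^4(N-T)}\le\frac14 .$$

*The second condition.* Fix one query of round $j$, and condition on all randomness except the sites selected for $j$. Call an earlier query of this round a *hit* if it is the first of the round to fall in the interior of a given one of those sites.

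By induction along the round, the set $\mathcal H$ of positions of the hits determines all queries up to and including the fixed one. In particular, it determines the vector $w$ of that query and the $|\mathcal H|$ sites that were hit. For a possible value of $\mathcal H$ these sites have distinct indices $i$, and they are all selected with probability $(2M)^{-|\mathcal H|}$. Given only that they are selected, the other $m-|\mathcal H|$ signs $\varsigma_i^j$ are independent and uniform.

Let $A$ be the number of indices $i$ with $w_iw_i^j>0$. Summing over the possible sets $\mathcal H$ gives

$$\mathbb E\,3^A\le\sum_{\mathcal H}\Big(\frac3{2M}\Big)^{|\mathcal H|}2^{m-|\mathcal H|}\le2^m\Big(1+\frac3{4M}\Big)^\ell\le2^me^{m/32}.$$

Each of the other $m-A$ coordinates contributes at least $b^2=16\tau^2/m$ to $\|w-w^j\|^2$. Hence $\|w-w^j\|\le2\tau$ implies $A\ge3m/4$. By Markov's inequality, this event has probability at most

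$$2^me^{m/32}3^{-3m/4}\le e^{-m/11}.$$

By (6.1) and (6.5), a union bound over all queries gives $T\ell e^{-m/11}\le\tau\le\frac14$. □

### 6.4. Completion of the proof.

Let $r<2p$ and $a=\min\{1,L/C_*,S/C_*,\Delta/C_*\}$. By Lemma 6.1, $a\phi$ satisfies Assumptions 1–3 with the prescribed constants. By convexity,

$$a\Phi'(x,ad)+\tfrac12\|ad\|^2\le a^2\big(\Phi'(x,d)+\tfrac12\|d\|^2\big),$$

so the stationarity measure of $a\phi$ is at least $a^2\theta$.

Take $\tau=3\epsilon/a$ and $h=\max\{\tau^{2/s},2/q\}$, where $2/q$ is read as zero if $\Omega=Q$. For small $\epsilon$ and $q\ge C\log(1/\epsilon)$, the requirements of §6.1 hold, and $h\le C/\nu$.

By Lemmas 6.2 and 6.3, with probability at least $\frac12$ the stationarity measure of $a\phi$ is at least $a^2\tau^2/8>\epsilon^2$ at each of the first $T\ell$ evaluation points. By (6.5), $T\ell\ge c\,\epsilon^{-2}\nu^{p-r/2}$. This probability is an average over the random function $\phi$, so the same bound holds for at least one realization. □
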